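# A Short Proof of the Control Band Policy for Capacity Investment with Demand Learning

Claude

*Autonomous unpublished manuscript*

We revisit the model of Qi, Ahn and Sinha (2017), in which a firm adjusts capacity at proportional cost over a finite horizon while learning which of finitely many demand types it faces. Their main structural result is that a control band policy is optimal when adjustments can be repeated at unchanged unit costs. We prove it for discrete and continuous capacity together, with one integral identity and one backward induction. The identity also gives their single adjustment policy. One further estimate gives both of their $O(n^{-1/3})$ regret bounds for stationary demand with finite variance, measured against their deterministic benchmark. Their statement that the band rises with the firm's belief needs an extra assumption. We prove it when likelihood vectors are pairwise comparable in the likelihood ratio order, and we give a counterexample when demand types are only stochastically ordered.

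*Subject classifications:* capacity investment; Bayesian learning; control band policy; marginal analysis.

## 1. Introduction

A firm that is unsure of its market has reason to hesitate before changing capacity. The next few orders may call for reversing the change, and reversal costs money. One therefore expects a range of capacity levels at which the firm does nothing, and one expects this range to move as the firm learns.

Qi, Ahn and Sinha (2017), henceforth QAS, make this precise. With repeated adjustment opportunities, the firm should invest up to one threshold, divest down to another, and stay put between them. We take this characterization as their main theorem. It is their Proposition 4 for discrete capacity and their Proposition EC.2 for continuous capacity.

Their discrete proof shows that the dynamic program preserves $L^\natural$-concavity and then passes to the Lovász extension. The continuous case takes a second induction, and the dependence on beliefs takes a third.

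We work instead with the marginal value of capacity. A unit that can be bought for $c_a$ is worth at most $c_a$, and a unit that can be discarded for $\gamma_a$ is worth at least $-\gamma_a$. An adjustment opportunity therefore truncates the marginal value to $[-\gamma_a,c_a]$. Truncation and averaging keep a nonincreasing function nonincreasing, and the thresholds are the points where this function crosses $c_a$ and $-\gamma_a$. Both operations act on each capacity level separately, so discrete capacity needs no separate argument.

We also treat the other propositions in the main text of QAS. Our Propositions 1 and 2 together give theirs, and our Propositions 3, 4 and 6 give theirs with the same numbers, at full strength. The exception is Proposition 5, on monotonicity in the belief. It is false under the stated assumptions, and we prove it under an added condition. Our references are to the manuscript version of QAS and its supplement. We do not treat the supplement's model variants, such as fixed costs or censored demand.

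Section 2 discusses earlier work, and Section 3 gives the model and the identity. Sections 4 and 5 treat single and multiple adjustments. Section 6 contains two exact examples, and Section 7 concludes. The proofs are in Section EC.1 and use no result from QAS.

## 2. Literature Review

Eberly and Van Mieghem (1997) establish invest/stay put/disinvest policies for continuous capacity by a concavity argument, in a setting with several resources. QAS add Bayesian learning and discrete capacity, relying on results of Lovász (1983), Topkis (1998) and Murota (2003). We know of no other proof for their discrete model. Our proof needs neither those results nor the preservation of concavity under maximization, and it gives a recursion for the thresholds.

The truncation idea is not ours. Johnson (2013) uses it for the fused lasso. Kolmogorov, Pock and Rolínek (2016, Section 4) use it for nonsmooth deterministic total variation problems, and Lemma 1 is a form of their update rule. In continuous time, Guo and Tomecek (2008) decompose reversible investment by capacity level; see also De Angelis and Ferrari (2014) and Jeon et al. (2026). QAS themselves record a truncated derivative for continuous capacity in their equation (EC.70), after establishing the band. We prove the truncation first, in an integral form that also holds on a grid, and obtain the band from it.

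Our arguments about beliefs are standard for partially observed decision processes. Convexity in the belief appears in Smallwood and Sondik (1973). Lemma EC.1 is a version of the monotonicity results of Albright (1979) and Lovejoy (1987), and Ulu and Smith (2009) use a similar determinant computation.

The heuristics and their benchmark are those of QAS, in the tradition of Besbes and Zeevi (2009). QAS analyze the two heuristics separately, using a bound of Gallego (1992) and distinguishing cases by sign. We control the same sources of error with one Lipschitz estimate.

## 3. General Model

There are $J$ periods of length $\tau$ and an unknown demand type $i\in\{1,\dots,I\}$. Given the type, the demands $D_1,\dots,D_J$ are independent and integrable. Demand $D_j$ has density $f_{j,i}$ with respect to a measure $\nu$, which is counting or Lebesgue measure. The types are stochastically ordered:

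$$P_i(D_j>d)\text{ is nondecreasing in } i,\text{ for all } j \text{ and } d. \tag{1}$$

Demand is fully observed. Write $f_j(d)=(f_{j,i}(d))_i$, and let $\circ$ denote the coordinatewise product. A belief $\pi$ held at the start of period $j$ is updated to

$$\Pi_{j+1}=\frac{\pi\circ f_j(D_j)}{\pi\cdot f_j(D_j)}.$$

Expectation under this belief is written $E_\pi$.

Capacity lies in $\mathcal K$, which is either $[0,\infty)$ or $\{0,\delta,2\delta,\dots\}$, and starts at $\mu_0\in\mathcal K$. The capacity position chosen at the start of period $j$ becomes available in period $j+l$. Decisions are therefore made in periods $1,\dots,N$, where $N=J-l$. The cost of moving from $x$ to $y$ and the expected operating profit are

$$C(x,y)=c_a(y-x)^++\gamma_a(x-y)^+,$$

$$h_j(\pi,y)=\sum_i\pi_iE_i\big[pD_j-c_1(D_j-\tau y)^+-c_0\tau y\big].$$

The unit profit, outsourcing cost and overhead cost satisfy $p\ge c_1>c_0>0$. The adjustment costs satisfy $c_a\ge0$ and $c_a+\gamma_a\ge0$, so a salvage value ($\gamma_a<0$) is allowed.

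**Definition 1.** A *slope* is a bounded nonincreasing function on $[0,\infty)$. When $\mathcal K$ is discrete, it must also be constant on each cell $[k\delta,(k+1)\delta)$.

Let $r_{j,i}(z)=\tau\,[c_1P_i(D_j>\tau z)-c_0]$. When $\mathcal K$ is discrete, replace this function on each cell by its average over that cell. Put $r_j(\pi,z)=\sum_i\pi_ir_{j,i}(z)$. Since $(d-\tau y)^+=d^+-\tau\int_0^y\mathbf 1\{d>\tau z\}\,dz$, we have

$$h_j(\pi,y)=h_j(\pi,0)+\int_0^y r_j(\pi,z)\,dz\qquad(y\in\mathcal K). \tag{2}$$

Each $r_j(\pi,\cdot)$ is a slope. Because $r_{j,i}(z)\to-c_0\tau$, there is a $z_0$ such that $r_j(\pi,z)<0$ for all $z\ge z_0$, all $j$ and all $\pi$.

The following lemma solves one adjustment decision. We write $[t]_a^b=\min\{\max\{t,a\},b\}$ and set $\inf\emptyset=\infty$.

**Lemma 1 (Adjustment truncates the slope).** *Let $m$ be a slope with $m(z)\le c_a$ for some $z$. Set*

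$$a=\inf\{z\ge0:m(z)\le c_a\},\qquad b=\inf\{z\ge0:m(z)\le-\gamma_a\}.$$

*Then $a\le b$, $a\in\mathcal K$ and $b\in\mathcal K\cup\{\infty\}$. For every $x\in\mathcal K$,*

$$\max_{y\in\mathcal K}\Big\{\int_0^y m(z)\,dz-C(x,y)\Big\}=\int_0^\infty(m(z)-c_a)^+dz+\int_0^x[m(z)]_{-\gamma_a}^{c_a}\,dz,$$

*and the smallest maximizer is $[x]_a^b$.*

## 4. Capacity Investment with One Adjustment

Suppose the firm may adjust only once. If it has not yet done so, moving to $y$ in period $j$ is worth

$$G_j(\pi,y)=\sum_{k=j+l}^Jh_k(\pi,y)-C(\mu_0,y).$$

The values of adjusting and of staying put are

$$L_j^a(\pi)=\max_{y\in\mathcal K}G_j(\pi,y),\qquad L_j^s(\pi)=h_{j+l}(\pi,\mu_0)+E_\pi U_{j+1}(\Pi_{j+1}),$$

where $U_j=\max\{L_j^a,L_j^s\}$ and $U_{N+1}=0$. The *target* $y_j(\pi)$ is the smallest maximizer of $G_j(\pi,\cdot)$. It is optimal to move to the target on $S_j=\{\pi:L_j^a(\pi)>L_j^s(\pi)\}$ and to wait elsewhere.

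### 4.1. Optimal Policy

**Proposition 1 (Optimal policy: Discrete or continuous capacity).** *For $j\le N$, the functions $L_j^a$, $L_j^s$ and $U_j$ are convex. The target $y_j(\pi)$ exists and is nondecreasing in $\pi$ with respect to first order stochastic dominance.*

**Proposition 2 (Adjustment regions: Discrete capacity).** *Let $\mathcal K$ be discrete and $j\le N$. The nonempty sets $P_{j,k}=\{\pi:y_j(\pi)=k\delta\}$ partition the beliefs into convex sets, and each $S_j\cap P_{j,k}$ is convex.*

The target is monotone in the belief, but the decision to move to it need not be. Section 6 gives an example.

### 4.2. Heuristic and Performance Evaluation

We use the asymptotic regime of QAS, with continuous capacity. The horizon and the leadtime are fixed in units of time, and their difference is $H>0$. At scale $n$, periods have length $\tau=\tau_n$, so $N=H/\tau$. Initial capacity is $n\mu_0$.

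Given type $i$, demands are i.i.d. with mean $n\lambda_i\tau$ and variance $\sigma^2n\lambda_i\tau$. For a fixed prior $\pi$, the deterministic benchmark is

$$V_n^d=n\sum_i\pi_i\big[(p-c_0)\lambda_iH-C(\mu_0,\lambda_i)\big].$$

The value $V_n$ of a policy is its expected operating profit in periods $l+1,\dots,J$ minus its expected adjustment cost. Its regret is $1-V_n/V_n^d$. As this definition presupposes, we take $V_n^d>0$.

Let $X_j=D_j/(n\tau)$ and $\bar X_t=(X_1+\dots+X_t)/t$. Given integers $1=t_1<\dots<t_K<N$, the *averaging policy* moves the capacity position to $n\bar X_{t_k}$ at the start of period $t_k+1$ and makes no other changes. As in QAS, the profit formulas are used as written if a sample mean is negative.

**Lemma 2 (Loss of an averaging policy).** *With $\kappa=\max\{c_a,|\gamma_a|\}$, every averaging policy satisfies*

$$\frac{|V_n^d-V_n|}{n}\le\sum_i\pi_i\left[c_1\tau|\lambda_i-\mu_0|+2\sigma\sqrt{\frac{\lambda_i}{n\tau}}\Big(c_1H+\kappa\sum_{k=1}^Kt_k^{-1/2}\Big)\right].$$

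The first term is the cost of waiting one period, and the second is the cost of noise. The two-step heuristic of QAS is the averaging policy with $K=1$.

**Proposition 3 (Regret of the two-step heuristic).** *In this regime, if $\tau_n\asymp n^{-1/3}$, the two-step heuristic has regret $O(n^{-1/3})$.*

Thus the regret tends to zero, which is how QAS define asymptotic optimality. Section EC.2 compares the benchmark with the optimal value.

## 5. Capacity Investment with Multiple Adjustments

Now let the firm adjust in every period at cost $C$. Its value functions satisfy $V^m_{N+1}=0$ and

$$V^m_j(\pi,x)=\max_{y\in\mathcal K}\big\{h_{j+l}(\pi,y)-C(x,y)+E_\pi V^m_{j+1}(\Pi_{j+1},y)\big\}. \tag{3}$$

Starting from $v_{N+1}=0$, define

$$m_j(\pi,z)=r_{j+l}(\pi,z)+E_\pi v_{j+1}(\Pi_{j+1},z),\qquad v_j(\pi,z)=[m_j(\pi,z)]_{-\gamma_a}^{c_a}. \tag{4}$$

This recursion holds $z$ fixed and involves no search over capacity levels. Its crossing points are

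$$\underline\mu_j(\pi)=\inf\{z\ge0:m_j(\pi,z)\le c_a\},\qquad\overline\mu_j(\pi)=\inf\{z\ge0:m_j(\pi,z)\le-\gamma_a\}. \tag{5}$$

We can now state the main theorem.

**Proposition 4 (Control band policy: Discrete or continuous capacity).** *For every $j\le N$ and every belief $\pi$, we have $\underline\mu_j(\pi)\le\overline\mu_j(\pi)$, with $\underline\mu_j(\pi)\in\mathcal K$ and $\overline\mu_j(\pi)\in\mathcal K\cup\{\infty\}$. From position $x\in\mathcal K$, it is optimal to*

*(i) invest up to $\underline\mu_j(\pi)$ if $x<\underline\mu_j(\pi)$;*

*(ii) stay put if $\underline\mu_j(\pi)\le x\le\overline\mu_j(\pi)$;*

*(iii) divest down to $\overline\mu_j(\pi)$ if $x>\overline\mu_j(\pi)$.*

*Moreover,*

$$V^m_j(\pi,x)=V^m_j(\pi,0)+\int_0^xv_j(\pi,z)\,dz. \tag{6}$$

An infinite upper threshold means that divesting does not pay at any capacity level in that period. The proposition does not use the ordering (1).

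We next ask how the band depends on the belief. For nonnegative vectors, write $u\preceq_{lr}w$ if $u_iw_k\ge u_kw_i$ whenever $i<k$. On beliefs, this is the likelihood ratio order.

**Condition (LR).** For each $j$ and all demand values $d,e$, either $f_j(d)\preceq_{lr}f_j(e)$ or $f_j(e)\preceq_{lr}f_j(d)$.

The condition always holds with two types. It also holds for families with monotone likelihood ratios. These include the Poisson family and the gamma family with a common scale, which QAS use in their numerical work.

**Proposition 5 (Monotone thresholds).** *Under (1) and (LR), for discrete or continuous capacity, $\pi\preceq_{lr}\pi'$ implies $\underline\mu_j(\pi)\le\underline\mu_j(\pi')$ and $\overline\mu_j(\pi)\le\overline\mu_j(\pi')$.*

QAS state this conclusion under (1) alone. Section 6 shows that it can then fail.

### 5.1. Heuristic and Performance Evaluation

The multi-step heuristic of QAS is the averaging policy with $t_k=2^k-1$ and $K=\lfloor\log_2(N+1)\rfloor-1$. For this schedule $\sum_kt_k^{-1/2}$ stays bounded, so Lemma 2 gives the same rate as before.

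**Proposition 6 (Regret of the multi-step heuristic).** *In the regime of Section 4.2, if $\tau_n\asymp n^{-1/3}$, the multi-step heuristic has regret $O(n^{-1/3})$.*

## 6. Numerical Examples

Both examples have $J=2$, $l=0$, $\tau=1$, $\mu_0=0$ and $p=5$. Capacity may be integer or continuous.

**A single adjustment is not monotone in the belief.** QAS illustrate this phenomenon numerically, and the following instance can be checked by hand. Let $c_0=1$, $c_1=2$ and $c_a=\gamma_a=0$. Demand is always $1$ for the low type and always $4$ for the high type, which has probability $q$.

Relative to never adjusting, adjusting at once gains $2+6(2q-1)^+$. Waiting reveals the type and gains $1+3q$. At $q=0,\tfrac12,1$, the optimal first positions are therefore $1,0,4$.

**Stochastic ordering does not make the band monotone.** Let $c_0=3$, $c_1=4$, $c_a=1.67$ and $\gamma_a=0$. In each period, demand is uniform on $\{0,2\}$ for type 1, on $\{1,3\}$ for type 2, and on $\{2,3\}$ for type 3. Then (1) holds, as do the nontriviality conditions of QAS, namely $(c_1-c_0)N\tau>c_a$ and $c_0N\tau>\gamma_a$.

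For $0\le z<1$, we have $(r_{j,i}(z))_i=(-1,1,1)$. Hence $m_2\le1<c_a$ and $v_2=m_2^+$ on this interval. Summing over the observations $0,1,2,3$ in (4) gives

$$m_1(\pi,z)=-\pi_1+\pi_2+\pi_3+\tfrac12\big[0+\pi_2+(\pi_3-\pi_1)^++(\pi_2+\pi_3)\big].$$

Take $\pi=(2,17,1)/20$ and $\pi'=(2,17,2)/21$. Then $\pi\preceq_{lr}\pi'$, but

$$m_1(\pi,z)=\tfrac{67}{40}>c_a>\tfrac53=m_1(\pi',z).$$

From zero capacity, every optimal decision under $\pi$ buys at least one unit. The only optimal decision under $\pi'$ buys nothing. No tie-breaking rule can restore monotonicity.

The reason is that type 3 can be confused with type 1, after which the firm discards a useful unit. This never happens with type 2. The step that fails in the QAS proof is the assertion that the next posterior increases stochastically with the current belief.

## 7. Conclusions

With proportional adjustment costs, the control band policy follows from the fact that an adjustment opportunity truncates the marginal value of capacity. The same proof covers discrete and continuous capacity.

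Recursion (4) also separates the band from its dependence on beliefs. The band needs no ordering of the demand types. Its monotonicity holds under (1) and (LR), and can fail under (1) alone.

---

# Supplementary Material

## EC.1. Proofs

### EC.1.1. General model

**Proof of Lemma 1.** We have $a\le b$ because $-\gamma_a\le c_a$, and $a<\infty$ by hypothesis. In the discrete case $m$ is constant on cells, so finite crossing points lie in $\mathcal K$.

Let $g(z)=m(z)+\gamma_a$ for $z<x$, and $g(z)=m(z)-c_a$ for $z\ge x$. Then

$$\int_0^ym-C(x,y)=-\gamma_ax+\int_0^yg.$$

The function $g$ is nonincreasing, so the smallest maximizer is $\inf\{z:g(z)\le0\}$. This point is $b$ if $b<x$ and $\max\{x,a\}$ otherwise. In both cases it equals $[x]_a^b\in\mathcal K$. The maximum is

$$-\gamma_ax+\int_0^\infty g^+=\int_0^\infty(m-c_a)^++\int_0^x\big\{-\gamma_a+(m+\gamma_a)^+-(m-c_a)^+\big\},$$

and the expression in braces is $[m]_{-\gamma_a}^{c_a}$. ∎

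### EC.1.2. One adjustment

**Proof of Proposition 1.** By (2), Lemma 1 applies with $m=\sum_{k=j+l}^Jr_k(\pi,\cdot)$ and gives $y_j(\pi)=[\mu_0]_a^b$. By (1), $r_{k,i}(z)$ is nondecreasing in $i$. A stochastic increase in $\pi$ therefore weakly raises $m$, hence $a$ and $b$, and hence the target.

For convexity, extend each function $F$ of the belief to nonnegative vectors by $F(t\pi)=tF(\pi)$ for $t\ge0$. Then $h_k(\cdot,y)$ and $G_j(\cdot,y)$ are linear, so $L_j^a$ is convex. Bayes' rule gives

$$L_j^s(u)=h_{j+l}(u,\mu_0)+\int U_{j+1}(u\circ f_j(d))\,\mathrm d\nu(d).$$

If $U_{j+1}$ is convex, so are $L_j^s$ and $U_j$. Backward induction from $U_{N+1}=0$ finishes the proof. ∎

**Proof of Proposition 2.** Every belief has exactly one target, so the sets form a partition. The set $P_{j,k}$ is defined by the linear inequalities $G_j(\pi,k\delta)\ge G_j(\pi,y)$ for $y\in\mathcal K$, taken strictly when $y<k\delta$. It is therefore convex. Within it, $S_j$ is the set where the concave function $G_j(\cdot,k\delta)-L_j^s$ is positive, which is also convex. ∎

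**Proof of Lemma 2.** Fix a type with rate $\lambda$, and put $s=\sigma\sqrt{\lambda/(n\tau)}$. The Cauchy–Schwarz inequality gives $E|X_j-\lambda|\le s$ and $E|\bar X_t-\lambda|\le s/\sqrt t$.

Let $nY_j$ be the position chosen in period $j$. Thus $Y_1=\mu_0$, and every later $Y_j$ is a sample mean. The realized profit divided by $n$ is

$$\tau\sum_{j=1}^N\big[pX_{j+l}-c_0Y_j-c_1(X_{j+l}-Y_j)^+\big]-C(\mu_0,\bar X_{t_1})-\sum_{k=2}^KC(\bar X_{t_{k-1}},\bar X_{t_k}).$$

Replace every $X_{j+l}$ and every sample mean by $\lambda$. This affects the expectation as follows.

- The linear terms do not change.
- Each of the $N$ outsourcing terms changes by at most $2c_1\tau s$, for a total of at most $2c_1Hs$.
- The function $C$ is $\kappa$-Lipschitz in each argument, and each sample mean enters at most two adjustment terms. These terms change by at most $2\kappa s\sum_kt_k^{-1/2}$ in total.

After the replacement, the expression equals

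$$(p-c_0)\lambda H-C(\mu_0,\lambda)-\tau\big[c_1(\lambda-\mu_0)^++c_0(\mu_0-\lambda)\big].$$

The bracket lies between $0$ and $c_1|\lambda-\mu_0|$. Averaging over types gives the bound. ∎

**Proof of Proposition 3.** The ratio $V_n^d/n$ is a positive constant. Lemma 2 with $K=1$ bounds the regret in absolute value by $O(\tau_n+(n\tau_n)^{-1/2})=O(n^{-1/3})$. ∎

### EC.1.3. Multiple adjustments

**Proof of Proposition 4.** Sums, averages and truncations of uniformly bounded slopes are slopes. By (4), $m_j$ and $v_j$ are therefore bounded measurable functions that are slopes in $z$. Since $v_{j+1}\le c_a$, we have $m_j(\pi,z)\le c_a$ for $z\ge z_0$. Thus Lemma 1 applies to $m_j(\pi,\cdot)$.

We prove (6) by backward induction, together with the fact that $V_j^m(\cdot,0)$ is bounded and measurable. Both hold for $j=N+1$. If they hold for $j+1$, then (2) and Fubini's theorem turn (3) into

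$$V_j^m(\pi,x)=h_{j+l}(\pi,0)+E_\pi V^m_{j+1}(\Pi_{j+1},0)+\max_{y\in\mathcal K}\Big\{\int_0^ym_j(\pi,z)\,dz-C(x,y)\Big\}.$$

By Lemma 1, the thresholds have the stated properties, and the maximum is attained at $[x]_{\underline\mu_j(\pi)}^{\overline\mu_j(\pi)}$. This is the policy (i)–(iii). The maximum equals

$$\int_0^{z_0}(m_j(\pi,z)-c_a)^+dz+\int_0^xv_j(\pi,z)\,dz.$$

The first integral does not depend on $x$ and is bounded and measurable in $\pi$. This completes the induction. ∎

**Lemma EC.1 (Updating preserves monotonicity).** *Assume (LR). If a bounded measurable function $\varphi$ of the belief is nondecreasing with respect to $\preceq_{lr}$, then so is $\pi\mapsto E_\pi\varphi(\Pi_{j+1})$.*

**Proof of Lemma EC.1.** Let $\pi\preceq_{lr}\pi'$ and write $f=f_j$. Expanding both sides verifies that, for all vectors $u$ and $w$,

$$(\pi\cdot u)(\pi'\cdot w)-(\pi\cdot w)(\pi'\cdot u)=\sum_{i<k}(\pi_i\pi'_k-\pi_k\pi'_i)(u_iw_k-u_kw_i). \tag{EC.1}$$

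Let $g(d)$ and $g'(d)$ be the values of $\varphi$ at the updates of $\pi$ and $\pi'$ after observing $d$. Set them to zero where the update is undefined. For demand values $d$ and $e$, put

$$A=(\pi\cdot f(d))(\pi'\cdot f(e)),\qquad B=(\pi\cdot f(e))(\pi'\cdot f(d)).$$

Then $2[E_{\pi'}\varphi(\Pi_{j+1})-E_\pi\varphi(\Pi_{j+1})]$ is the $\nu\otimes\nu$ integral of

$$A[g'(e)-g(d)]+B[g'(d)-g(e)].$$

We show that this integrand is nonnegative. It is symmetric in $d$ and $e$, so by (LR) we may assume $f(d)\preceq_{lr}f(e)$. Then $A\ge B\ge0$ by (EC.1). The integrand equals

$$(A-B)[g'(e)-g(d)]+B[g'(d)-g(d)]+B[g'(e)-g(e)].$$

Whenever a coefficient here is positive, the updates in its bracket are defined. Multiplying the defining inequalities shows that $u\preceq_{lr}w$ implies $\pi\circ u\preceq_{lr}\pi'\circ w$. Each bracket with a positive coefficient is therefore nonnegative. ∎

**Proof of Proposition 5.** Apply (EC.1) with $u=(1,\dots,1)$ and $w=(r_{j+l,i}(z))_i$. By (1), this shows that $r_{j+l}(\cdot,z)$ is nondecreasing with respect to $\preceq_{lr}$. Lemma EC.1 and backward induction in (4) give the same property for $m_j(\cdot,z)$ and $v_j(\cdot,z)$. Raising $m_j$ pointwise cannot lower either infimum in (5). ∎

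**Proof of Proposition 6.** Since $2^k-1\ge2^{k-1}$, we have $\sum_kt_k^{-1/2}\le2+\sqrt2$. Lemma 2 again bounds the regret in absolute value by $O(\tau_n+(n\tau_n)^{-1/2})=O(n^{-1/3})$. ∎

## EC.2. Remark on the Benchmark

Propositions 3 and 6 hold for either sign of $\gamma_a$. To read them as bounds on the loss against an optimal policy, one also needs $V_n^d$ to be an upper bound on the optimal value. This is so if $\gamma_a\ge0$, $(c_1-c_0)H\ge c_a$ and $c_0H\ge\gamma_a$.

To see this, fix a type with rate $\lambda$, and let $\rho(y)=p\lambda-c_1(\lambda-y)^+-c_0y$. Under any policy, the scaled position $Y_j$ is independent of $X_{j+l}$ given the type. By Jensen's inequality, the expected operating profit in period $j+l$ is at most $n\tau E\rho(Y_j)$.

The cost $C$ is nonnegative and satisfies the triangle inequality. The total adjustment cost is therefore at least $nC(\mu_0,Y_j)$ for every $j$. Hence the value for this type is at most

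$$\frac nN\sum_{j=1}^NE\big[H\rho(Y_j)-C(\mu_0,Y_j)\big]\le n\big[H\rho(\lambda)-C(\mu_0,\lambda)\big].$$

The last step uses $H[\rho(\lambda)-\rho(y)]\ge C(y,\lambda)\ge C(\mu_0,\lambda)-C(\mu_0,y)$. Averaging over types gives $V_n^d$.

If $\gamma_a<0$, the benchmark need not be an upper bound. Take one type with deterministic demand and $\mu_0=\lambda>0$. Selling all capacity in period $N$ exceeds $V_n^d$ by $n\lambda[-\gamma_a-(c_1-c_0)\tau]$, which is positive for small $\tau$.
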